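# Tight complexity bounds for the entropic inexact linesearch-based forward–backward algorithm in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case number of iterations needed by the Bregman inexact linesearch algorithm of Rebegoldi, Bonettini and Prato to reach a small accuracy $\varepsilon$. The kernel is the Boltzmann–Shannon entropy with a small shift $\gamma$. The problem is convex, its smooth part is $L$-smooth relative to the kernel, and the initial objective gap is at most $L$. Let $\kappa/L$ be the largest admissible steplength. With exact proximal points, initial Bregman distance at most one and unrestricted dimension, the complexity has order $1/\varepsilon$ if $\kappa\le1$. For every $\kappa>1$ it contains a further term proportional to $\gamma^{-(1-1/\kappa)}$, whose dependence on $\varepsilon$ we also determine. The same bounds hold for inexact points made feasible by a Bregman projection. The original method uses a Euclidean projection instead. In that case, on feasible sets in the unit $\ell_1$ ball and for any fixed nonzero relative tolerance, the worst admissible runs take order $1/(\gamma\varepsilon)$ iterations. On the same sets, the Bregman projection needs $O(\log(1/\gamma)/\varepsilon)$ iterations when $\kappa\le1$.

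## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

where both terms are convex, $f_0$ is differentiable, and $X=\operatorname{dom}f_1$ is a closed subset of the nonnegative orthant. A natural kernel for such problems is the shifted entropy

$$\varphi(x)=\sum_{i=1}^n(x_i+\gamma)\log(x_i+\gamma),\qquad 0<\gamma\le1,\tag{2}$$

whose Bregman distance we denote by $D$. The shift is meant to be small, for instance of order $1/n$ as in [3]. The function $f_0$ is called $L$-smooth relative to $\varphi$ if

$$f_0(y)\le f_0(x)+\nabla f_0(x)^T(y-x)+L\,D(y,x),\qquad\forall x,y\in X.\tag{3}$$

Under (3), the Bregman forward–backward method with steplength $1/L$ reaches accuracy $\varepsilon$ in $O(LD_0/\varepsilon)$ iterations, where $D_0=D(x^*,x^{(0)})$ and $x^*$ is a solution [2, 10]. If $X$ lies in the unit $\ell_1$ ball, then $D_0\le1+\log(1+1/\gamma)$. A Euclidean analysis only sees the Lipschitz constant $L/\gamma$, and gives $O(L/(\gamma\varepsilon))$. When $L$ is unknown, backtracking on the steplength preserves the Bregman rate [14], at the price of one proximal evaluation per trial.

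Rebegoldi, Bonettini and Prato [12], building on [4], avoid this price. They take an arbitrary steplength $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, compute one approximate proximal–gradient point through the dual problem, and backtrack along the segment leading to it. They prove that limit points are stationary, and they run their experiments with the kernel (2). Ochs, Fadili and Brox [11] study the same linesearch for general model functions. To our knowledge, it has been unknown whether this scheme keeps the logarithmic dependence on $\gamma$.

We show that it does not, for two separate reasons, and we measure both losses exactly. Normalize $L=1$ and $f(x^{(0)})-f(x^*)\le1$, and set $\kappa=\alpha_{\max}$.

The first loss comes from the linesearch. With exact proximal points, $D_0\le1$ and unrestricted dimension, the worst-case number of iterations for small $\gamma$ and $\varepsilon$ has the order of

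$$\Phi_\kappa(\gamma,\varepsilon)=\frac1\varepsilon+\begin{cases}0,&\kappa\le1,\\ \gamma^{-(1-1/\kappa)}\,\varepsilon^{-(2/\kappa-1)},&1<\kappa<2,\\ \gamma^{-1/2}\sqrt{\log(1/\varepsilon)},&\kappa=2,\\ \gamma^{-(1-1/\kappa)},&\kappa>2.\end{cases}\tag{4}$$

A steplength that is too long by a constant factor therefore costs a power of $1/\gamma$. With backtracking on the steplength it would cost only a constant.

The second loss comes from the inner procedure of [12, Section 3], which restores feasibility by a Euclidean projection. For any tolerance parameter $\eta<1$ and any steplength, the worst admissible run on subsets of the unit $\ell_1$ ball takes order $1/(\gamma\varepsilon)$ iterations. This already happens with $f_0=0$ in dimension $O(\log(1/\gamma))$. A Bregman projection, with the same stopping test, removes this second loss.

The closest lower bounds we know are those of Dragomir, Taylor, d'Aspremont and Bolte [7], for a specially built kernel, and of Aguirre and Ostrovskii [1], for the entropy on the simplex. They apply to whole classes of methods and have order $1/\varepsilon$, so they cannot separate one linesearch or inexactness rule from another. On the positive side, Yang and Toh [13] obtain $O(1/k)$ rates for an inexact Bregman method in which the next proximal centre need not be the rounded, feasible point. Our second lower bound shows what rounding the centre can cost.

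## 2. Algorithm and complexity results

We write $\hat x=x+\gamma\mathbf 1$, $H(\rho)=\rho\log\rho-\rho+1$ and $E(t)=e^t-1-t$. Then $D(y,x)=\sum_i\hat x_iH(\hat y_i/\hat x_i)$ is convex in each argument, and

$$(\sqrt\rho-1)^2\le H(\rho)\le(\rho-1)^2,\qquad\forall\rho>0.\tag{5}$$

For $p\in\mathbb R^n$ and $\alpha>0$, a direct computation gives

$$\min_y\Big\{p^T(y-x)+\tfrac1\alpha D(y,x)\Big\}=-\tfrac1\alpha\sum_i\hat x_iE(-\alpha p_i),\quad\text{attained at }\hat y_i=\hat x_ie^{-\alpha p_i}.\tag{6}$$

We also use the three points inequality [5, Lemma 3.2]. If $\psi$ is proper, closed and convex with domain in the orthant, $\hat x>0$, and $y$ minimizes $\psi+D(\cdot,x)$, then

$$\psi(u)+D(u,x)\ge\psi(y)+D(y,x)+D(u,y),\qquad\forall u\in\operatorname{dom}\psi.\tag{7}$$

The following hypotheses are in force throughout.

**Assumption 1**

(i) $f_1=g\circ A$, where $A$ is a matrix and $g$ is proper, closed and convex. The domain $X\subseteq\mathbb R^n_{\ge0}$ of $f_1$ is closed, and $f_1$ is continuous on it.

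(ii) $f_0$ is convex and continuously differentiable on an open convex set containing $X$, and (3) holds with $L=1$.

(iii) $f$ has a minimizer $x^*$, and $f(x^{(0)})-f(x^*)\le1$.

A general $L$ is reduced to $L=1$ by dividing $f$ by $L$ and multiplying the steplengths by $L$.

The subproblem at iteration $k$ is the minimization of

$$h_k(y)=\nabla f_0(x^{(k)})^T(y-x^{(k)})+\tfrac1{\alpha_k}D(y,x^{(k)})+f_1(y)-f_1(x^{(k)}).$$

Let $y^{(k)}$ be its minimizer and put $\Delta_k=-h_k(y^{(k)})\ge0$. For $v\in\operatorname{dom}g^*$, replacing $f_1(y)$ by $v^TAy-g^*(v)$ gives a minorant $F_k(\cdot,v)$ of $h_k$. Its minimum is the dual function $\Psi_k(v)$, and its minimizer $y_k(v)$ is given by (6) with $p=\nabla f_0(x^{(k)})+A^Tv$. Since $F_k(\cdot,v)-\varphi/\alpha_k$ is affine,

$$\Psi_k(v)+\tfrac1{\alpha_k}D(y,y_k(v))=F_k(y,v)\le h_k(y).\tag{8}$$

---

**Algorithm 1** Inexact linesearch algorithm of [12] with the kernel (2)

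Fix $x^{(0)}\in X$, $0<\alpha_{\min}\le\alpha_{\max}=\kappa$, $\beta,\delta\in(0,1)$, $\eta\in(0,1]$, and a projection $P$ onto $X$.

FOR $k=0,1,2,\dots$

STEP 1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.

STEP 2. Find $v^{(k)}\in\operatorname{dom}g^*$ such that $\tilde y^{(k)}=P(y_k(v^{(k)}))$ satisfies
$$h_k(\tilde y^{(k)})\le\eta\,\Psi_k(v^{(k)}).\tag{9}$$

STEP 3. With $d^{(k)}=\tilde y^{(k)}-x^{(k)}$, let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})+\beta\lambda\,h_k(\tilde y^{(k)}).\tag{10}$$

STEP 4. Update $x^{(k+1)}=x^{(k)}+\lambda_kd^{(k)}$.

END

---

In the *Euclidean version*, which is the one in [12], $P$ is the Euclidean projection. In the *Bregman version*, $P(y)=\arg\min_{u\in X}D(u,y)$.

**Remark 1** In [12], $v^{(k)}$ is the first term passing (9) in an arbitrary sequence converging to a dual solution. Any vector passing (9) is thus a possible output, since the sequence may start there. Exact steps $\tilde y^{(k)}=y^{(k)}$ belong to both versions: take $A=I$ and a dual solution. The two versions coincide when $X$ is a product of intervals, as in the imaging application of [12].

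Set $r_k=f(x^{(k)})-f(x^*)$, and let $K(\varepsilon)$ be the first index with $r_k\le\varepsilon$. For $\kappa>1$ we write $\theta=1-1/\kappa$. The letters $c,C$ denote positive constants depending only on $\alpha_{\min},\kappa,\beta,\delta,\eta$.

**Theorem 1** *Let $0<\varepsilon\le1/2$.*

*(i) Every run of the Bregman version satisfies $K(\varepsilon)\le C(1+D_0)\,\Phi_\kappa(\gamma,\varepsilon)$.*

*(ii) If $X$ lies in the unit $\ell_1$ ball, every run of either version satisfies $K(\varepsilon)\le C/(\gamma\varepsilon)$.*

Our main results say that both bounds are attained.

**Theorem 2** *For all $\gamma,\varepsilon\in(0,c]$ there is a problem satisfying Assumption 1, with $f_1$ the indicator function of the orthant and $D_0\le1$, on which Algorithm 1 with exact steps and $\alpha_k\equiv\kappa$ has $K(\varepsilon)\ge c\,\Phi_\kappa(\gamma,\varepsilon)$.*

**Theorem 3** *Let $\eta<1$ and $\alpha\in[\alpha_{\min},\alpha_{\max}]$. For all $\gamma,\varepsilon\in(0,c]$ there is a problem satisfying Assumption 1 in dimension $O(\log(1/\gamma))$, with $f_0=0$, $A=I$, $f_1$ polyhedral and $X$ in the unit $\ell_1$ ball, on which some run of the Euclidean version with $\alpha_k\equiv\alpha$ has $\lambda_k\equiv1$ and $K(\varepsilon)\ge c/(\gamma\varepsilon)$.*

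The lower bounds concern constant steplengths, and the instances depend on $\gamma$ and $\varepsilon$. We claim no lower bound for the adaptive steplength rule or the particular dual solver used in the experiments of [12].

We first prove Theorem 1. By (8) we have $\Psi_k\le-\Delta_k$, so (9) and (10) give

$$r_k-r_{k+1}\ge-\beta\eta\lambda_k\Psi_k(v^{(k)})\ge\beta\eta\lambda_k\Delta_k.\tag{11}$$

The Euclidean analysis [4] bounds $\lambda_k$ from below by using the quadratic scaling of the distance along a segment. The entropy only has triangle scaling exponent one [8]. We use instead the fact that a short step forces a large decrease.

**Lemma 1** *If $\kappa\le1$, then $\lambda_k=1$. If $\kappa>1$ and $\lambda_k<\bar\lambda:=4^{1-\kappa}\delta/2$, then*
$$r_k-r_{k+1}\ge c\,\gamma\,\lambda_k^{-1/(\kappa-1)}.$$

*Proof:* We omit the index $k$ on points. By (3) and the convexity of $f_1$,
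$$f(x+\lambda d)-f(x)\le\lambda h_k(\tilde y)-\tfrac\lambda{\alpha_k}D(\tilde y,x)+D(x+\lambda d,x).$$
Hence (10) holds whenever $\kappa D(x+\lambda d,x)\le\lambda D(\tilde y,x)$. This proves the first claim.

For the second claim, the value $\lambda=\lambda_k/\delta$ was rejected. Therefore some ratio $\rho_i=(\tilde y_i+\gamma)/\hat x_i$ satisfies $\chi(\rho_i)>0$, where
$$\chi(\rho)=\kappa H(1+\lambda(\rho-1))-\lambda H(\rho),\qquad \chi'(\rho)=\kappa\lambda\log\frac{1+\lambda(\rho-1)}{\rho^{1/\kappa}}.$$
Put $R=(2\lambda)^{-1/\theta}>4^\kappa$, so that $\lambda R=R^{1/\kappa}/2$. The concave function $\rho^{1/\kappa}-1-\lambda(\rho-1)$ vanishes at $1$ and is positive at $R$. It is thus nonpositive on $(0,1]$ and nonnegative on $[1,R]$. Since $\chi(1)=0$, we get $\chi\le0$ on $(0,R]$, and so $\rho_i>R$.

Applying (7) with $u=x$ and $u=\tilde y$ shows that $D(x,y)$ and $D(\tilde y,y)$ are both at most $\kappa\Delta_k$. By (5) and the triangle inequality,
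$$\gamma R/4\le\hat x_i(\sqrt{\rho_i}-1)^2\le4\kappa\Delta_k.$$
The claim follows from (11), because $1-1/\theta=-1/(\kappa-1)$. $\square$

*Proof of Theorem 1:* (i) Convexity gives $h_k(x^*)\le-r_k+D(x^*,x^{(k)})/\alpha_k$. Using (7) for the Bregman projection and then (8), we obtain
$$D(x^*,\tilde y^{(k)})\le D(x^*,y_k(v^{(k)}))\le D(x^*,x^{(k)})-\alpha_kr_k-\alpha_k\Psi_k(v^{(k)}).$$
By the convexity of $D(x^*,\cdot)$ and (11),
$$D(x^*,x^{(k+1)})\le D(x^*,x^{(k)})-\alpha_{\min}\lambda_kr_k+\frac{\kappa}{\beta\eta}(r_k-r_{k+1}).$$
Summing over $k$ gives $\sum_k\lambda_kr_k\le C(1+D_0)$. For $\kappa\le1$ this finishes the proof.

Let $\kappa>1$ and consider the indices $k$ with $r_{k+1}>\varepsilon$. At most $C(1+D_0)/\varepsilon$ of them have $\lambda_k\ge\bar\lambda$. For each of the others, Lemma 1 gives
$$\gamma^\theta\le C(\lambda_kr_k)^{1/\kappa}\Big((r_k-r_{k+1})\,r_k^{-1/(\kappa-1)}\Big)^\theta.$$
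By Hölder's inequality, their number is at most
$$C\gamma^{-\theta}(1+D_0)^{1/\kappa}\Big(\int_\varepsilon^1r^{-1/(\kappa-1)}dr\Big)^\theta.$$
Evaluating the integral yields (4).

(ii) Now $\|x^*-x^{(k)}\|_2^2\le2$. Evaluating $h_k$ at $x^{(k)}+t(x^*-x^{(k)})$ and using (5), we get
$$\Delta_k\ge tr_k-\frac{2t^2}{\gamma\alpha_{\min}},\qquad\forall t\in[0,1].$$
The choice $t=\gamma r_k\min\{1,\alpha_{\min}\}/4$ gives $\Delta_k\ge c\gamma r_k^2$. By (11), Lemma 1 and $r_k\le1$, every iteration satisfies $r_k-r_{k+1}\ge c\gamma r_k^2$. Hence $1/r_k$ grows by at least $c\gamma$ per iteration. $\square$

## 3. Worst-case behaviour of the linesearch

The instance for Theorem 2 has two independent blocks of variables. The first carries a linear objective and accounts for the gap. In the second, one coordinate has a very negative gradient at each iteration, and this forces a short step. The step makes that coordinate overshoot, which passes the very negative gradient on to the next coordinate. The short steps therefore persist, and the first block barely moves.

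The second block is built from the following lemma. It is a dual form of the entropic smoothing used in [1]; see also the interpolation theory in [6, Chapter 5].

**Lemma 2** *Let $W$ be a compact convex set of positive vectors, and let*
$$G(u)=\max_{w\in W}\sum_i\hat u_i\log w_i,\qquad\hat u>0.$$
*Then $G$ is convex, continuously differentiable, and satisfies (3) with $L=1$. A vector $w\in W$ is the maximizer if and only if $\sum_i(\hat u_i/w_i)(w_i'-w_i)\le0$ for all $w'\in W$. In that case $\nabla G(u)=\log w$.*

*Proof:* The function $G$ is a maximum of affine functions. The maximizer is unique by strict concavity, and the stated inequality is its optimality condition. Danskin's theorem gives the gradient.

Let $w,w'$ be the maximizers at $u,u'$. The Fenchel–Young inequality $\rho t\le H(\rho)+e^t-1$ yields
$$G(u')-G(u)-\nabla G(u)^T(u'-u)=\sum_i\hat u_i'\log\frac{w_i'}{w_i}\le D(u',u)+\sum_i\hat u_i\Big(\frac{w_i'}{w_i}-1\Big).$$
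The last sum is nonpositive by optimality. $\square$

*Proof of Theorem 2:* For the term $1/\varepsilon$, take $n=1$, $f_0(x)=4\varepsilon x$ and $x^{(0)}=1$. Each iteration decreases $x$ by at most $8\kappa\varepsilon$, so $K(\varepsilon)\ge c/\varepsilon$. Here and below, $D_0$ is bounded by means of $D(0,x)\le\|x\|_1$.

It remains to obtain the second term of (4) for $\kappa>1$. Take an integer $J\ge1$ and slopes $s_j=2^{1-j}s_1$, $j=1,\dots,J$, with $0<s_1\le1$ and

$$J\gamma/s_J^2\le\omega.\tag{12}$$

The construction uses a large constant $C_1$, fixed in Part 2, and a small constant $\omega$, fixed after $C_1$. The symbol $o(\cdot)$ refers to $\omega\to0$, uniformly in $k,J,s_1,\gamma$.

*Part 1: the linear block.* On a coordinate with objective $s_jz$ and constraint $z\ge0$, the exact proximal–gradient point is $z-a_j(z)$, where
$$a_j(z)=\min\{z,\,(z+\gamma)(1-e^{-\kappa s_j})\}.$$
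This coordinate contributes $-\lambda S^j(z)$ to the left side minus the right side of (10), where
$$S^j(z)=(1-\beta)s_ja_j(z)+\tfrac\beta\kappa D(z-a_j(z),z).$$
Its contribution to $h_k$ is nonpositive, so $S^j(z)\le s_ja_j(z)$.

The distance in this formula equals $z^2\int_0^1t(tz+\gamma)^{-1}dt$ when $a_j(z)=z$, and $(z+\gamma)H(e^{-\kappa s_j})$ otherwise. It follows that $S^j(z)$ is continuous and nondecreasing, and that $S^j(z)/z^2$ is nonincreasing.

Set $T_j=1/(4\kappa s_j)$, $t_0=0$ and $z_j^{(0)}=1/(2J)$. As long as $t_k\le T_J$, put $S_k=\sum_jS^j(z_j^{(k)})$, let $\lambda_k$ be the smallest integer power of $\delta$ with $\lambda_k\ge(C_1\gamma/S_k)^\theta$, and define
$$z_j^{(k+1)}=z_j^{(k)}-\lambda_ka_j(z_j^{(k)}),\qquad t_{k+1}=t_k+\lambda_k.$$
Part 4 will show that the linesearch returns exactly these values $\lambda_k$.

By (12) we have $\gamma\le1/(2J)$, so $zs_j/2\le a_j(z)\le\kappa s_j/J$ for $0\le z\le1/(2J)$. By induction on $k$, whenever $t_k\le T_j$,

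$$z_j^{(k)}\ge\frac1{4J},\qquad S_k\ge\frac{(1-\beta)s_j^2}{8J},\qquad\lambda_k\le\ell_j:=C\Big(\frac{J\gamma}{s_j^2}\Big)^\theta.\tag{13}$$

In particular $\lambda_k=o(1)$, which keeps the recursion in the positive orthant.

The two monotonicity properties of $S^j$ give $(1-\lambda_k)^2S_k\le S_{k+1}\le S_k$. Hence $\lambda_{k+1}/\lambda_k\in\{1,1/\delta\}$ for small $\omega$, and there is a last index $N$ with $t_N\le T_J$.

By (13), each of the disjoint intervals $(T_j/2,T_j]$ contains at least $T_j/(2\ell_j)-1\ge T_j/(4\ell_j)$ of the points $t_1,\dots,t_N$. Thus

$$N\ge c\,(J\gamma)^{-\theta}\sum_{j=1}^Js_j^{2\theta-1}.\tag{14}$$

Moreover, the numbers $b_k=\lambda_kS_k$ satisfy

$$0.9\,b_k\le b_{k+1}\le b_k/\delta\quad(k<N),\qquad b_k\ge C_1\gamma\lambda_k^{-1/(\kappa-1)}\quad(k\le N).\tag{15}$$

*Part 2: the size of the overshoots.* Let $p=\log(3/2)$ and $q=\beta/\kappa+\delta(1-\delta)p/2$, and note that $p+q<2$. Define

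$$m_0=b_0/q,\qquad(p+q)m_{k+1}=pm_k+b_k\quad(0\le k\le N).\tag{16}$$

Then $m_1=m_0$, and induction with (15) gives

$$0.9\,m_k\le m_{k+1}\le m_k/\delta,\qquad m_{k+1}\ge b_k/2.\tag{17}$$

Take $C_1\ge4$, so that $m_{k+1}\ge2\gamma$, and define $M_k$ by
$$m_{k+1}=\gamma+\lambda_k\gamma(M_k^\kappa-1).$$
Then $1/\lambda_k\le M_k^\kappa\le m_k/(\delta\lambda_k\gamma)$. Since $m_k\ge\delta b_k/2$, the last inequality in (15) yields
$$\Big(\frac{\gamma M_k}{m_k}\Big)^\kappa\le\frac{(\gamma/m_k)^{\kappa-1}}{\delta\lambda_k}\le\frac1\delta\Big(\frac2{\delta C_1}\Big)^{\kappa-1}.$$
Fix $C_1$ so that the right side is at most $8^{-\kappa}$. Since $M_k\to\infty$ uniformly as $\omega\to0$, we have

$$M_k\ge6,\qquad\gamma M_k\le m_k/8,\qquad\gamma(1+\log M_k)=o(m_k).\tag{18}$$

*Part 3: the second block.* In $\mathbb R^{N+2}$, with canonical basis $e_0,\dots,e_{N+1}$, let
$$w^{(k)}=\mathbf 1+\tfrac12e_k-(1-1/M_k)e_{k+1},\qquad W=\operatorname{conv}\{\mathbf 1,w^{(0)},\dots,w^{(N)}\},$$
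and let $G$ be the function of Lemma 2. For $0\le k\le N$, define $u^{(k)}\ge0$ by
$$\hat u_i^{(k)}=\begin{cases}m_i\big(1-\lambda_i+\lambda_i(2/3)^\kappa\big),&i<k,\\ m_k,&i=k,\\ \gamma,&i>k.\end{cases}$$

We claim that $w^{(k)}$ is the maximizer at $u^{(k)}$. Put $\pi_i=\hat u_i^{(k)}/w_i^{(k)}$. For $i\le k$ we have $2m_i/3\le\pi_i\le m_i$, and for $i>k$ we have $\pi_i\le\gamma M_k\le m_k/8$. By (17) and (18),
$$\pi^T(w^{(l)}-\mathbf 1)=\frac{\pi_l}2-\Big(1-\frac1{M_l}\Big)\pi_{l+1}\ \begin{cases}\le\frac12m_l-\frac56\cdot\frac23\cdot\frac9{10}m_l=0,&l<k,\\[2pt] \ge\frac13m_k-\frac18m_k,&l=k,\\[2pt] \le\frac1{16}m_k,&l>k.\end{cases}$$
So $w^{(k)}$ maximizes $\pi^Tw$ on $W$, and Lemma 2 gives

$$G(u^{(k)})=pm_k-\gamma\log M_k,\qquad\nabla G(u^{(k)})=p\,e_k-(\log M_k)\,e_{k+1}.\tag{19}$$

The instance is
$$f_0(z,u)=\sum_{j=1}^Js_jz_j+G(u),$$
started at $(z^{(0)},u^{(0)})$. We have $G\ge0$ because $\mathbf 1\in W$. Also $G(0)=0$, because $\sum_i\log w_i\le\sum_i(w_i-1)\le0$ on $W$. Hence $x^*=0$ is a minimizer and $f(x^*)=0$.

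Since $S_0\le1/2$, we have $m_0=o(1)$. Both $r_0$ and $D_0$ are therefore at most $1/2+m_0\le1$.

*Part 4: the run.* Suppose that $x^{(k)}=(z^{(k)},u^{(k)})$ with $k<N$. By (6) and (19), the exact step changes only two shifted coordinates of the second block. It sends $m_k$ to $(2/3)^\kappa m_k$, and $\gamma$ to $\gamma M_k^\kappa$. Both new values are at least $\gamma$, so the constraint does not alter them. Consequently
$$x^{(k)}+\lambda_kd^{(k)}=(z^{(k+1)},u^{(k+1)}).$$

By (6), the second block contributes
$$\Gamma_k=\frac1\kappa\big[m_kE(-\kappa p)+\gamma E(\kappa\log M_k)\big]$$
to $\Delta_k$, and (18) gives $\lambda_k\Gamma_k=m_{k+1}/\kappa+o(m_k)$. Let $d_u$ be the second block of $d^{(k)}$. Condition (10) reads $\mathcal A(\lambda)\le0$, where
$$\mathcal A(\lambda)=G(u^{(k)}+\lambda d_u)-G(u^{(k)})+\beta\lambda\Gamma_k-\lambda S_k$$
is convex and vanishes at $0$. By (16) and (19),
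$$\mathcal A(\lambda_k)=p(m_{k+1}-m_k)+\frac\beta\kappa m_{k+1}-b_k+o(m_k)=-\frac{\delta(1-\delta)p}2m_{k+1}+o(m_k)<0.$$

Using the gradient in (19) at $u^{(k+1)}$, we also find
$$\lambda_k\mathcal A'(\lambda_k)=p(m_{k+1}-\gamma)+\beta\lambda_k\Gamma_k-b_k=\mathcal A(\lambda_k)+pm_k+o(m_k).$$
By convexity and (17),
$$\mathcal A(\lambda_k/\delta)\ge\mathcal A(\lambda_k)+\Big(\frac1\delta-1\Big)\lambda_k\mathcal A'(\lambda_k)=(1-\delta)p\Big(\frac{m_k}\delta-\frac{m_{k+1}}2\Big)+o(m_k)>0.$$

By convexity, every larger trial value is rejected too. The linesearch therefore returns $\lambda_k$, and by induction the algorithm follows the prescribed points up to index $N$. By (13), $r_N\ge s_J/(4J)$.

*Part 5: choice of the slopes.* In each case below, (12) holds and $r_N>\varepsilon$ once $\gamma$ and $\varepsilon$ are small enough. Hence $K(\varepsilon)>N$, and we apply (14).

- If $\kappa>2$, take $J=1$ and $s_1=1$. Then $N\ge c\gamma^{-\theta}$.
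- If $1<\kappa<2$ and $\gamma\le64\omega\varepsilon^2$, take $J=1$ and $s_1=8\varepsilon$. Then $N\ge c\gamma^{-\theta}\varepsilon^{1-2/\kappa}$.
- If $\kappa=2$ and $\gamma\le\varepsilon$, take $s_1=1$ and $J=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$, so that $s_J\ge\varepsilon^{1/4}$. Then $N\ge c\sqrt{J/\gamma}$.

In the remaining cases the second term of (4) is at most $C/\varepsilon$, and the one-dimensional example suffices. $\square$

**Remark 2** Fix any $\kappa>1$ and take $J=s_1=1$. Then $N$ has the exact order $\gamma^{-\theta}$, because $\lambda_k\ge c\gamma^\theta$. For $\gamma=1/n$ with $n$ large, we can add idle coordinates until the dimension is $n$. The gap is then still at least $1/4$ after $c\,n^{1-1/\kappa}$ iterations.

In this case the constraints never alter a step. Read in the variables $\hat x$, the run is therefore also a run for the unshifted entropy, a kernel allowed in [11]. Since $N\gamma\to0$, its initial gap and its Bregman distance from the minimizer $\hat x=0$ are at most one. For the unshifted entropy and $\kappa>1$, the segment linesearch thus admits no dimension-free complexity bound in terms of these two quantities.

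## 4. Worst-case behaviour of the approximate point $\tilde y^{(k)}$

An exact entropic step increases a zero coordinate by an amount proportional to $\gamma$. Repeated steps compound this increase, which is the source of the factor $\log(1/\gamma)$. A Euclidean projection can erase the increase at every iteration, at a cost too small for (9) to detect.

To exploit this, we need a long path of nearly steepest descent whose shortcuts all pass through zero coordinates. In the spirit of the Klee–Minty cube [9], its length will be exponential in the dimension.

*Proof of Theorem 3:* We treat $\alpha=1$ and show in addition that $r_0\le C\varepsilon$. The general case follows by applying this with $\alpha\varepsilon$ in place of $\varepsilon$, and then dividing $f_1$ and the dual vectors by $\alpha$. Since $f_0=0$, condition (10) always accepts $\lambda=1$.

Let $\sigma>0$ be small, depending only on $\eta$, and assume $\gamma\le\sigma^{20}$ and $\varepsilon\le\sigma^4$. In this proof the constants in $O(\cdot)$ are absolute.

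*Part 1: the path.* Define $J$ by $4^J\le1/\gamma<4^{J+1}$, and set
$$T=2^{J+1}\sigma,\qquad a_j=2^{(j-J)/2},\qquad\omega_j=\frac{2\pi}{3\cdot2^j\sigma}\qquad(0\le j\le J).$$
With $(\cdot)_\pm$ denoting positive and negative parts, let
$$\zeta(t)=\big((\cos t)_+^2,\ (\sin t)_+^2,\ (\cos t)_-^2,\ (\sin t)_-^2\big).$$
The curve $z(t)\in\mathbb R^{2+4(J+1)}$ consists of one two-dimensional block, the *wheel*, and $J+1$ four-dimensional blocks, the *clocks*:
$$\text{wheel: }\ \sigma(1,1)+\sigma^2(\cos t,\sin t),\qquad\text{clock }j:\ \ \sigma a_j\,\zeta(\omega_jt).$$

Define a vector $\xi(t)$ of the same size. Its wheel block is $\sigma^{-2}[(\sin t,-\cos t)+\sigma(\cos t,\sin t)]$. In clock $j$, it equals $-2^{j+4}/a_j$ on the coordinates where $z(t)$ vanishes, and $0$ on the others. We claim that

$$\xi(t)^T(z(s)-z(t))\le-(s-t),\qquad\forall s,t\in[0,T].\tag{20}$$

Put $u=s-t$. The wheel contributes $-\sin u-\sigma(1-\cos u)$, and every clock contributes a nonpositive amount. This proves (20) for $u\le0$. It also proves it for $0\le u\le\sigma$, where $u-\sin u\le u^3/6\le\sigma(1-\cos u)$.

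Otherwise $2^j\sigma\le u\le2^{j+1}\sigma$ for some $j$, so that $\omega_ju\in[2\pi/3,4\pi/3]$. A shift by $\pi/2$ permutes the entries of $\zeta$, so we may assume $\omega_jt\in[0,\pi/2]$. The last two entries of $\zeta(\omega_jt)$ then vanish. The last two entries of $\zeta(\omega_js)$ sum to at least $1/4$, because $\omega_js\in[2\pi/3,11\pi/6]$. Clock $j$ therefore contributes at most $-2^{j+2}\sigma\le-2u$, while the wheel contributes at most $u$. This proves (20).

*Part 2: the problem.* Let $b_i=1/4$ on the wheel and $b_i=a_j/32$ on clock $j$. Then $\sum_ib_i<1$, so the set
$$X=\{(z,z')\ge0:\ z+z'=b\}$$
lies in the unit $\ell_1$ ball. Put $z'(t)=b-z(t)$. Since $\gamma\le\sigma a_j$,

$$\hat z_i(t)=O(\sigma)\,b_i,\qquad\hat z_i'(t)=(1+O(\sigma))\,b_i.\tag{21}$$

Set $N=\lceil\sigma^54^J/\varepsilon\rceil$, $\tau=T/N$, $\nu=\sigma^3\tau$ and $Q=\nu\tau=\sigma^3\tau^2$. Then

$$2\varepsilon\le\nu T\le4\varepsilon,\qquad\tau\le4\sqrt\gamma.\tag{22}$$

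Define $f_1=+\infty$ outside $X$, and on $X$ let
$$f_1(z,z')=\nu\max_{0\le l\le N}\big\{-l\tau+\xi(l\tau)^T(z-z(l\tau))\big\}.$$
Let $x^{(k)}=(z(k\tau),z'(k\tau))\in X$. By (20), the piece $l=k$ is active at $x^{(k)}$, and $f_1(x^{(k)})=-kQ$. Hence $r_k\ge(N-k)Q>\varepsilon$ for $k<N/2$. The piece $l=0$ shows that
$$r_0=O\big(\nu(\sigma^{-2}+2^J)\big)=O(\varepsilon/\sigma).$$

Since $N/2\ge\sigma^5/(8\gamma\varepsilon)$, it suffices to show that $\tilde y^{(k)}=x^{(k+1)}$ is admissible in STEP 2 for every $k<N$. After that, the run may continue with exact steps.

*Part 3: the primal value.* Fix $k<N$ and write $x^{(k)}=(z,z')$, $p=\nu\xi(k\tau)$ and $d=z((k+1)\tau)-z$. We first show that

$$\|p\|_\infty=O(\sigma),\qquad\sum_i\hat z_ip_i^2\le(1+O(\sigma))Q.\tag{23}$$

On the wheel, $\hat z_i=\sigma(1+O(\sigma))$ and $\sum p_i^2=\sigma^2\tau^2(1+\sigma^2)$. On the clocks, (22) gives $|p_i|\le2^{J+4}\nu\le32\varepsilon/\sigma$. Moreover $\hat z_i=\gamma$ at every clock coordinate where $p_i\ne0$, so the clocks contribute $O(\gamma4^J\nu^2)=O(\sigma^3)Q$ to the sum. This proves (23).

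Next we estimate the step. On the wheel, $\sum d_i^2\le\sigma^4\tau^2$. Hence, on this block, $\sum d_i^2/\hat z_i\le(1+O(\sigma))Q$ and $|d_i|/\hat z_i=O(\sigma)$.

On clock $j$, the square root of each coordinate changes by at most $\ell_j=\sqrt{\sigma a_j}\,\omega_j\tau$, and
$$\sum_j\ell_j^2=O(\sigma^{-1}2^{-J/2}\tau^2)=O(\sigma^4\tau^2)=O(\sigma)Q.$$
In particular $\ell_j^2\le\gamma$ by (22), so
$$d_i^2\le\ell_j^2(2\sqrt{z_i}+\sqrt\gamma)^2\le5\ell_j^2\hat z_i.$$
The clocks thus contribute $O(\sigma)Q$ to $\sum_id_i^2/\hat z_i$. By (21), we also have $\sum_id_i^2/\hat z_i'=O(\sigma)Q$.

Using $H(1+t)=(\frac12+O(t))t^2$ on the wheel and (5) on all other coordinates, we conclude that

$$h_k(x^{(k+1)})=-Q+D(x^{(k+1)},x^{(k)})\le-\big(\tfrac12-O(\sigma)\big)Q.\tag{24}$$

*Part 4: the dual vector.* Define $\mu$ and $v$ by
$$e^{-\mu_i}=\frac{\hat z_i'-\hat z_i-2d_i}{\hat z_i'-\hat z_ie^{-p_i}},\qquad v=(p+\mu,\ \mu).$$
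By (21), the numerator and the denominator both equal $(1+O(\sigma))b_i$, so $\mu$ is well defined.

Write $y_k(v)=(y,y')$. Formula (6) gives
$$y_i'-y_i=e^{-\mu_i}(\hat z_i'-\hat z_ie^{-p_i})=(z_i'-d_i)-(z_i+d_i).$$
The Euclidean projection onto the affine space $\{z+z'=b\}$ preserves these differences, so it maps $y_k(v)$ to $x^{(k+1)}$. This point lies in $X$, and therefore $P(y_k(v))=x^{(k+1)}$.

It remains to check (9). From the definition of $\mu$,
$$|\mu_i|=O\big((\hat z_i|p_i|+|d_i|)/b_i\big)=O(\sigma).$$
Together with (21) and Part 3, this gives
$$\sum_ib_i\mu_i^2=O(\sigma)\sum_i\Big(\hat z_ip_i^2+\frac{d_i^2}{\hat z_i}\Big)=O(\sigma)Q,\qquad\sum_i\hat z_i\mu_i^2=O(\sigma^2)Q.$$

The vector $(p,0)$ is a subgradient of $f_1$ at $x^{(k)}$, and $(\mu,\mu)$ is normal to the affine hull of $X$. Hence $v\in\partial f_1(x^{(k)})$, that is, $f_1^*(v)=v^Tx^{(k)}-f_1(x^{(k)})$. By (6), (23), the expansion $E(t)=(\frac12+O(t))t^2$ and the triangle inequality,
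$$-\Psi_k(v)=\sum_i\big[\hat z_iE(-p_i-\mu_i)+\hat z_i'E(-\mu_i)\big]\le\big(\tfrac12+O(\sigma)\big)Q.$$
Comparing this with (24), we see that (9) holds when $\sigma$ is a sufficiently small absolute multiple of $1-\eta$. $\square$

**Remark 3** For $\kappa\le1$, Theorem 1(i) shows that every run of the Bregman version solves the same instance in $O(\log(1/\gamma)/\varepsilon)$ iterations. In terms of the dimension $n$ of the instance, the choice of projection alone changes the worst-case count from $O(n/\varepsilon)$ to $2^{\Omega(n)}/\varepsilon$. Both projections are explicit here, since $X$ is a product of segments.
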